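\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\that}{\widehat{\theta}}

\title{\bf Reinforcement Learning With An Effective Planning Window:\\ A Short Proof Without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few guarantees in reinforcement learning (RL) allow continuous states, stochastic transitions and neural network policies at once. One that does is the theorem of Malik, Pacchiano, Srinivasan and Li on games with an Effective Planning Window (EPW). Its proof estimates the loss of every policy in every round. We give a short, self-contained proof which estimates no loss at all. Markov's inequality shows that the algorithm is unlikely to land in any given small ball containing a bad parameter, and we integrate over the center of the ball. The simpler argument also gives a stronger result. For the same algorithm, with horizon $H$, action set $\cA$, window $C$, accuracy $\epsilon$ and $k$ parameters, the number of trajectories falls from $H^3|\cA|^{2C+2}k/\epsilon^2$ to $H^3|\cA|^{C+1}k/\epsilon$, up to constant and logarithmic factors.
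\end{abstract}

\section{Introduction}
In many video games, a fatal mistake becomes visible soon after it is made. Malik et al.~\cite{malik21} formalized this observation as the EPW condition, and proved that it makes RL sample efficient without any linear structure. Their algorithm learns one timestep per round, by minimizing an importance weighted count of failures in a short window.

Their analysis passes through uniform convergence. It combines a covering number bound, Hoeffding's inequality and Lipschitz bounds for the empirical and population losses to show that these two losses are close everywhere. An error decomposition transfers this to the minimizer, and an induction on the probability of being in a safe state links the rounds. Yet the algorithm needs only to avoid bad policies, whether or not it measures them accurately. This suggests a question.
\begin{center}
\textbf{Can the EPW guarantee be proved directly, without estimating any loss?}
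\end{center}
We show that it can.
\begin{itemize}
\item We prove the theorem from two short lemmas. The first says that the loss achieved in one round remains achievable in the next. The second says that the algorithm rarely does much worse. The tools are Markov's inequality and Fubini's theorem. There is no net, no quoted concentration inequality and no uniform convergence.
\item The same proof replaces the factor $(|\cA|^{C+1}/\epsilon)^2$ in the sample size by $|\cA|^{C+1}/\epsilon$.
\item We cover two boundary cases which the original proof leaves aside: windows that extend past the horizon, and $C=0$, where the published sample size needs a correction.
\end{itemize}

\section{Related Work}
\textbf{Planning Windows.} The model, the algorithm and the theorem we reprove are due to Malik et al.~\cite{malik21}, and theirs is the only earlier proof we know. We keep, and derive again, their likelihood ratio identity, their Lipschitz estimate for one trajectory, and their two observations relating safe states to failures. Laidlaw et al.~\cite{laidlaw23} give a planning window bound for deterministic environments. Later work~\cite{laidlaw24} treats stochastic environments, assuming a value gap and a regression oracle. These two papers analyze other algorithms under other hypotheses.

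\medskip\noindent\textbf{Policy Search.} Kearns et al.~\cite{kearns99} use uniformly random trajectories to evaluate a whole policy class. Learning one timestep at a time appears in~\cite{bagnell03,ross10}. Our Lemma~\ref{lem:carry} resembles the standard argument in model predictive control, where one exhibits a candidate for the next problem that costs no more than the current solution~\cite{mayne00}.

\medskip\noindent\textbf{Empirical Risk Minimization.} Excluding a bad hypothesis through an exponential moment of its excess loss is a known technique; see Kleywegt et al.~\cite{kleywegt02} and, for fast rates, Mehta and Williamson~\cite{mehta14}. Replacing a union bound by an integral is familiar from PAC-Bayesian analysis~\cite{vanerven14}, and the volume ratio we obtain is the one behind the usual covering bound~\cite[Section 4.2]{vershynin18}. We claim none of these devices as new. Our contribution is the proof they yield for EPW games, and the resulting bound.

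\section{Problem Formulation}
\subsection{Problem Statement}
\textbf{Notation \& Preliminaries.} We work in the setting of~\cite{malik21}. A Markov decision process (MDP) $\cM$ has a finite action set $\cA$, horizon $H$ and initial state $s_0$. Its state space $\cS\subseteq\mathbb{R}^d$ is split into levels $\cS_0,\dots,\cS_{H-1}$, and each transition advances one level. For $\theta\in\Theta\subseteq\mathbb{R}^k$, the policy $\pi(\theta)$ takes action $a$ at state $s$ with probability $\pi_s^a(\theta)$. Some $\theta_{\mathrm{rand}}\in\Theta$ gives the uniform policy. For a sequence $\overline\theta$ of parameters, $\pi(\overline\theta)$ follows $\pi(\overline\theta_h)$ at time $h$. The expected total reward of $\pi$ is written $V^{s_0}_{\cM}(\pi)$.

\medskip\noindent\textbf{Query Model.} The learner sees the MDP only through episodes started at $s_0$. Its cost is the number of trajectories it draws.

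\subsection{Effective Planning Window Condition}
\label{sec:epw}
The following notions are all from~\cite{malik21}.

\begin{condition}[Regular Policy Class]
There are $B,\phi>0$ such that $\|\theta\|_2\le B$ and $|\pi_s^a(\theta)-\pi_s^a(\theta')|\le\phi\|\theta-\theta'\|_2$ for all $\theta,\theta'\in\Theta$, $s\in\cS$ and $a\in\cA$.
\end{condition}

\begin{condition}[Generic Game]
The class $\pi(\Theta)$ is Regular, and the following hold.
\begin{enumerate}[(a)]
\item The game ends if it enters a designated set $\cF\subset\cS$ of failure states.
\item For some $\theta^\star\in\Theta$, the policy $\pi(\theta^\star)$ almost surely reaches $\cS_{H-1}\setminus\cF$ from $s_0$. The states outside $\cF$ from which it does so almost surely are called safe, and form the set $\cS^\star$.
\item The reward is $1$ on $\cS_{H-1}\setminus\cF$ and $0$ elsewhere.
\end{enumerate}
\end{condition}

Thus the value of a policy is one minus its failure probability, and $\pi(\theta^\star)$ has value $1$.

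\begin{definition}[Ancestor]
An $x$-ancestor of $s'\in\cS_h$ is a state on level $\max\{0,h-x\}$ from which some policy in $\pi(\Theta)$ reaches $s'$ with nonzero probability.
\end{definition}

\begin{condition}[Effective Planning Window]
A Generic Game satisfies EPW with parameter $C\in\{0,\dots,H-1\}$ if every $C$-ancestor of every state outside $\cF$ is safe.
\end{condition}

\noindent\textbf{Conventions.} We spell out three conventions that are implicit in~\cite{malik21}. First, for continuous transitions, ``nonzero probability'' includes nonzero density. So a state sampled by running $\pi(\theta)$ for $C$ steps from $s$ almost surely has $s$ as a $C$-ancestor. Second, the minimizers requested by the algorithm exist, and all sets and choices are measurable.

Third, the algorithm refers to times after an episode has ended. We therefore let a trajectory repeat its state forever once it reaches $\cF$ or level $H-1$, with further actions having no effect. Then $s_h\in\cF$ means that the game has been lost by time $h$. One may also make every policy uniform at these terminal states, which affects none of the conditions.

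\section{Main Results}
Put $K=|\cA|^{C+1}$. For a trajectory $\tau=(s_0,a_0,s_1,a_1,\dots)$, define
\begin{equation}
\label{eq:loss}
\ell_t(\theta,\tau)=\mathbb{I}\{s_{t+C+1}\in\cF\}\prod_{j=0}^{C}\pi_{s_{t+j}}^{a_{t+j}}(\theta)\in[0,1].
\end{equation}
Algorithm~\ref{alg:main} is the method of~\cite{malik21} in this notation. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{(Malik et al.~\cite{malik21})}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t=0,1,\dots,H-2$}
\State Draw $\tau_1,\dots,\tau_n$ independently, playing $\that_0,\dots,\that_{t-1}$ and then $\theta_{\mathrm{rand}}$ from time $t$ on
\State Choose $\that_t\in\Theta$ minimizing $\widehat L_t(\theta)=\frac Kn\sum_{i=1}^n\ell_t(\theta,\tau_i)$
\EndFor
\State \Return $\overline\theta=(\that_0,\dots,\that_{H-2})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $(\cM,\pi(\Theta))$ satisfy EPW with parameter $C\ge0$, and let $\epsilon,\delta\in(0,1)$. If
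\begin{equation}
\label{eq:n}
n\ge\frac{8H^2K}{\epsilon}\left(\log\frac H\delta+k\log\left(1+\frac{16HK(C+1)\phi B}{\epsilon}\right)\right),
\end{equation}
then with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
V^{s_0}_{\cM}(\pi(\overline\theta))\ge V^{s_0}_{\cM}(\pi(\theta^\star))-\epsilon.
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:upper}. The original theorem follows with its exact constants.

\begin{corollary}[Theorem 1 of~\cite{malik21}]
\label{cor:original}
For $C\ge1$ and $\epsilon,\delta>0$, the same conclusion holds whenever
\begin{equation}
\label{eq:old}
n\ge\frac{4H^2|\cA|^{2C+2}}{\epsilon^2}\left(\log\frac{2H}\delta+k\log\left(1+\frac{32H|\cA|^{C+1}C\phi B}{\epsilon}\right)\right).
\end{equation}
\end{corollary}

\begin{proof}
The claim is trivial if $|\cA|=1$, $\epsilon\ge1$ or $\delta\ge1$. Otherwise $K/\epsilon\ge2$, so $8K/\epsilon\le4K^2/\epsilon^2$. Since also $16(C+1)\le32C$, Eq.~\eqref{eq:old} implies Eq.~\eqref{eq:n}.
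\end{proof}

The gain comes from dropping the central step of the original proof, which is the estimate $\sup_\theta|\widehat L_t(\theta)-\E\widehat L_t(\theta)|\le\epsilon/(2H)$. At our sample size this estimate is in general false. Even for a single $\theta$, the fluctuations of $\widehat L_t(\theta)$ can be of order $n^{-1/2}$, which far exceeds $\epsilon$ when $n$ is of order $\epsilon^{-1}\log(1/\epsilon)$. We use only that a bad parameter is unlikely to come close to beating one fixed good parameter.

We also track a different quantity across rounds. The original proof follows the probability of an unsafe state, and invokes EPW in each round. However, EPW places no constraint on the last $C$ levels, whose states are not $C$-ancestors of anything. We follow the achieved loss itself. The final rounds are then immediate, because the previous minimizer keeps its loss once the window has reached the horizon.

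Finally, the restriction $C\ge1$ in Corollary~\ref{cor:original} is tacit in~\cite{malik21}, where the proof uses $C+1\le2C$. It cannot be removed. At $C=0$ the right side of Eq.~\eqref{eq:old} does not depend on $k$, and a standard no-free-lunch argument rules this out.

\begin{proposition}
\label{prop:zero}
For each $k$ there is a family of games with $H=3$, $|\cA|=2$ and a common policy class with $k$ parameters, all satisfying EPW with $C=0$, with the following property. Any learner that draws at most $m$ trajectories, and on each game attains value at least $3/4$ with probability at least $3/4$, has $m\ge k/8$.
\end{proposition}

This is proved in Appendix~\ref{app:lower} and is not needed for the upper bound. Theorem~\ref{thm:main} supplies a valid sample size for $C=0$.

\section{Discussion}
The EPW guarantee rests on two facts: each round can match the loss of the previous round, and an empirical minimizer rarely falls far behind a competitor of small loss. Proving the second fact directly both shortens the analysis and saves a factor of order $|\cA|^{C+1}/\epsilon$. We have not determined whether the total cost must grow as $H^3$. As in~\cite{malik21}, we count only trajectories, and leave aside the computational cost of minimizing $\widehat L_t$.

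\appendix
\section{Upper Bound Proof}
\label{app:upper}
Given the rounds before $t$, let $L_t(\theta)$ be the probability that $s_{t+C+1}\in\cF$ when one plays $\that_0,\dots,\that_{t-1}$ and then $\theta$ from time $t$ on. Set
\[
q_0=0,\qquad q_{t+1}=L_t(\that_t).
\]
In both lemmas below, $t\in\{0,\dots,H-2\}$ and the outcomes of the rounds before $t$ are fixed. In particular, $L_t$ and $q_t$ are not random.

\begin{lemma}
\label{lem:carry}
Some $\theta^\circ\in\Theta$ satisfies $L_t(\theta^\circ)\le q_t$.
\end{lemma}

\begin{lemma}
\label{lem:step}
If $n$ satisfies Eq.~\eqref{eq:n} and some $\theta^\circ\in\Theta$ has $L_t(\theta^\circ)\le t\epsilon/H$, then $L_t(\that_t)>(t+1)\epsilon/H$ with probability at most $\delta/H$.
\end{lemma}

\subsection{Proof Of Theorem~\ref{thm:main}}
The state does not change after time $H-1$, so $q_{H-1}$ is the failure probability of the returned policy. If $q_{H-1}>\epsilon$, then since $q_0=0$, some $t\le H-2$ has
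\[
q_t\le t\epsilon/H\qquad\text{and}\qquad q_{t+1}>(t+1)\epsilon/H.
\]
For each $t$, the two lemmas bound the probability of this event by $\delta/H$, whatever happened in the earlier rounds. Summing over $t$ gives $\Prob(q_{H-1}>\epsilon)\le\delta$. \qed

\subsection{Proof Of Lemma~\ref{lem:carry}}
For $t=0$, take $\theta^\star$. For $t\ge1$, the number $q_t$ is the probability that $s_{t+C}\in\cF$ when one plays $\that_0,\dots,\that_{t-1}$ and then keeps playing $\that_{t-1}$. If $t+C\ge H-1$, then $s_{t+C+1}=s_{t+C}$, so $L_t(\that_{t-1})=q_t$. Otherwise,
\[
L_t(\theta^\star)\le\Prob(s_t\notin\cS^\star)\le q_t,
\]
where $s_t$ is generated by $\that_0,\dots,\that_{t-1}$. The first inequality holds because $\pi(\theta^\star)$ almost surely avoids $\cF$ from a safe state. The second holds because, on the event $s_{t+C}\notin\cF$, the state $s_t$ is almost surely a $C$-ancestor of $s_{t+C}$, and hence safe by EPW. \qed

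\subsection{Proof Of Lemma~\ref{lem:step}}
Call $\theta\in\Theta$ \emph{bad} if $L_t(\theta)>(t+1)\epsilon/H$, and put
\[
\eta=\frac{\epsilon}{HK},\qquad\lambda=\frac1{4H},\qquad r=\frac{\eta}{16(C+1)\phi}.
\]
The sampled actions $a_t,\dots,a_{t+C}$ are uniform, so $K$ times the product in Eq.~\eqref{eq:loss} is the likelihood ratio for drawing them from $\pi(\theta)$ instead. Hence $\E\,\ell_t(\theta,\tau_i)=L_t(\theta)/K$. This mean is at most $t\eta$ for $\theta^\circ$, and exceeds $(t+1)\eta$ for bad $\theta$.

\medskip\noindent\textbf{One ball.} Fix a closed ball $D\subset\mathbb{R}^k$ of radius $r$ which contains a bad parameter. Fix one such parameter $\theta$, and let $Z_i=\ell_t(\theta^\circ,\tau_i)-\ell_t(\theta,\tau_i)$. The losses lie in $[0,1]$, so $Z_i^2\le\ell_t(\theta^\circ,\tau_i)+\ell_t(\theta,\tau_i)$. For $|z|\le1$, the power series gives $e^z\le1+z+\frac34z^2$, since $e-2<\frac34$. As $(2t+1)\lambda\le\frac12$, we obtain
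\begin{align*}
\E e^{\lambda Z_i}
&\le1+\left(\lambda+\tfrac34\lambda^2\right)t\eta-\left(\lambda-\tfrac34\lambda^2\right)(t+1)\eta\\
&=1-\lambda\eta+\tfrac34(2t+1)\lambda^2\eta\;\le\;1-\tfrac58\lambda\eta\;\le\;e^{-5\lambda\eta/8}.
\end{align*}
Suppose $\that_t\in D$. Changing the $C+1$ factors in Eq.~\eqref{eq:loss} one at a time shows that $\ell_t(\theta,\tau_i)$ exceeds $\ell_t(\that_t,\tau_i)$ by at most $(C+1)\phi\cdot2r=\eta/8$. Since $\widehat L_t(\that_t)\le\widehat L_t(\theta^\circ)$, it follows that $\sum_iZ_i\ge-n\eta/8$. By Markov's inequality and independence,
\begin{equation}
\label{eq:ball}
\Prob(\that_t\in D)\le e^{\lambda n\eta/8}\,\E e^{\lambda\sum_iZ_i}\le e^{-\lambda n\eta/2}=e^{-n\eta/(8H)}.
\end{equation}

\noindent\textbf{Integrating over the center.} For every $u\in\mathbb{R}^k$, we now have
\[
\Prob\left(\that_t\text{ is bad and }\|\that_t-u\|_2\le r\right)\le e^{-n\eta/(8H)},
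\]
because either the ball around $u$ contains no bad parameter or Eq.~\eqref{eq:ball} applies. Integrate over the region $\|u\|_2\le B+r$, which always contains the ball of radius $r$ around $\that_t$. By Fubini's theorem, after dividing by the volume of the unit ball,
\[
r^k\,\Prob(\that_t\text{ is bad})\le(B+r)^k\,e^{-n\eta/(8H)}.
\]
Eq.~\eqref{eq:n} says exactly that $(1+B/r)^ke^{-n\eta/(8H)}\le\delta/H$. \qed

\section{Lower Bound Proof}
\label{app:lower}
We prove Proposition~\ref{prop:zero}. Let $\cA=\{0,1\}$, and index the games by $b\in\{0,1\}^k$. Either action at $s_0$ leads to a uniformly random state among $x_1,\dots,x_k$. At $x_j$, action $b_j$ leads to a winning state and the other action leads to a failure state. Let $\Theta=[0,1]^k$, where $\pi(\theta)$ takes action $1$ at $x_j$ with probability $\theta_j$ and is uniform elsewhere. This is a Generic Game with $\phi=1$, $B=\sqrt k$ and $\theta^\star=b$. Every state outside $\cF$ is safe, so EPW holds with $C=0$.

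Draw $b$ uniformly. The learner's trajectories reveal at most $m$ of its coordinates, and the rest remain uniform given its observations. So the expected value of its output is at most $\frac12+\frac m{2k}$. The assumed guarantee makes this expectation at least $\frac9{16}$, and hence $m\ge k/8$. \qed

\end{document}
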